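# A Short Analysis and a Correction of the Randomized Reverse Greedy Algorithm for the Metric *k*-median Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider metric $k$-median instances on $n$ points whose optimal clusters each contain at least $\alpha n/k$ points. Wang and Zhang state that uniform sampling followed by reverse greedy deletion has, with high probability, expected approximation ratio at most
$$B=2+2\ln\left(\frac{(2+\sqrt3)\ln(2k)}{\alpha}-1\right).$$
This statement is false: for every fixed $\alpha<1$, the worst-case ratio of their algorithm is $\Theta(\log k)$. We give short proofs of two corrected statements. Their algorithm attains $B$ if it stops at $2k$ centers. With one added step, it attains $\min\{B,6.1\}$ with $k$ centers. Both statements hold for all $k$ and $0<\alpha\le1$, in the original running time. In the upper bounds, the expectation is conditional on the sample meeting every optimal cluster, which has probability at least $1-1/(4k)$.

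**Keywords:** *k*-median, reverse greedy, uniform sampling, approximation ratio, lower bound.

## 1. INTRODUCTION

In the metric $k$-median problem we are given a set $P$ of $n$ points with a metric $d$. We seek a set $F\subseteq P$ of $k$ centers that minimizes $\mathrm{cost}(F)=\sum_{x\in P}d(x,F)$, where $d(x,F)$ is the distance from $x$ to its nearest center.

The problem is NP-hard, and many constant-factor approximations are known. Among them are the primal-dual method of Jain and Vazirani [1], the local search of Arya et al. [2], and the $(2+\varepsilon)$-approximation of Cohen-Addad et al. [3].

The reverse greedy algorithm, proposed by Fiat, starts with every point as a center. It repeatedly deletes the center whose removal costs least. Chrobak, Kenyon and Young [4] placed its ratio between $\Omega(\log n/\log\log n)$ and $O(\log n)$. Wang and Zhang [5] start it instead from a uniform sample. Their main result [5, Theorem 7] asserts the ratio $B$ when every optimal cluster has at least $\alpha n/k$ points.

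**That theorem cannot be proved as stated, because it is false.** For a sample $S$, its proof adds the terms $2/(j-k)$ for $j=|S|,\dots,k+1$, but ends the sum at $2/(k+1)$ instead of $2/1$. The last $k$ deletions are thus left out. We prove the following under the same balance assumption, with upper bounds taken in expectation given that the sample meets every optimal cluster.

- The bound $B$ holds if the algorithm stops at $2k$ centers. It also holds with $k$ centers, in the same running time, if an exchange step is added (Theorem 4).
- For every fixed $\alpha<1$, the unchanged algorithm has worst-case ratio $\Theta(\log k)$, whereas $B=O(\log\log k)$ (Theorems 4 and 6).

The upper bounds rest on known ideas. Theorem 1 is the sampling argument of [5]. Lemma 2 is the inequality of [4], and stopping at $2k$ centers is due to Costa and Farokhnejad [6]. Lemma 3 uses the test swaps of [2] in the form given by Gupta and Tangwongsan [7]. Local search within a candidate set was analyzed by Bhattacharya et al. [8].

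Our simplification is to derive both lemmas from one direct charge, in the manner of [7]. This removes the Chernoff bound used in [5] and the supermodularity step used in [4–6]. The lower bound develops the tree example of [4] and removes its $\log\log n$ loss. We know of no earlier tight example.

Section 2 treats the sample, Section 3 proves the corrected theorem, and Section 4 gives the counterexample.

## 2. A $(2,O(\ln(2k)/\alpha))$-APPROXIMATION BY SAMPLING

Fix an optimal solution of cost $OPT$, with centers $f_1^*,\dots,f_k^*$ and clusters $P_1^*,\dots,P_k^*$. Assume that $|P_i^*|\ge\alpha n/k$ for all $i$, where $0<\alpha\le1$. Write $f^*(x)=f_i^*$ for $x\in P_i^*$, and put
$$L=\frac{(2+\sqrt3)\ln(2k)}{\alpha},\qquad m=\lfloor kL\rfloor .$$
Then $B=2+2\ln(L-1)$. Since $L>2$, we have $m\ge2k$. Since $\sqrt3\ln2>1$, we also have
$$\alpha m/k\ \ge\ (2+\sqrt3)\ln(2k)-1\ \ge\ 2\ln(2k).\tag{1}$$

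Let $S$ be the set of points obtained in $m$ independent uniform draws from $P$. By (1), a fixed set of at least $\alpha n/k$ points is missed with probability at most
$$(1-\alpha/k)^m\le(2k)^{-2}.\tag{2}$$
All our proofs also apply to drawing without replacement when $m\le n$.

Let $\mathcal E$ be the event that $S$ meets every $P_i^*$. As in [5], the expected ratio is understood conditionally on $\mathcal E$. Some conditioning is necessary, since missing a distant cluster can be arbitrarily expensive. On $\mathcal E$, let $s_i$ be the first point drawn from $P_i^*$, and define
$$T=\sum_{i=1}^k\sum_{x\in P_i^*}d(x,s_i).$$
Clearly $\mathrm{cost}(S)\le\mathrm{cost}(\{s_1,\dots,s_k\})\le T$.

***Theorem 1:*** $\Pr(\mathcal E)\ge1-1/(4k)$ and $E(T\mid\mathcal E)\le2\,OPT$.

***Proof:*** The first claim is (2) with a union bound. For the second, condition on the cluster into which each draw falls. Then $s_i$ is uniform in $P_i^*$. Sum the inequality $d(x,s_i)\le d(x,f_i^*)+d(s_i,f_i^*)$ over $x\in P_i^*$. Each of the two resulting terms has expectation $\sum_{x\in P_i^*}d(x,f_i^*)$. Now sum over $i$. ∎

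## 3. IMPROVED ALGORITHM

Steps 1 and 2 below form the algorithm of [5], and Step 3 is the repair. Ties are broken arbitrarily.

1) Draw $S$ and set $R=S$. If $|S|<k$, return $S$.
2) While $|R|>k$, delete from $R$ a point $r$ that minimizes $\mathrm{cost}(R\setminus\{r\})$.
3) If $L<9$, replace $R$ by the cheapest $k$-subset of $S$. Otherwise perform $m$ *exchange rounds*. Each round replaces $R$ by the cheapest among $R$ and the sets $(R\setminus\{r\})\cup\{s\}$, where $r\in R$ and $s\in S\setminus R$.

We begin with the running time. Given the nearest and second nearest center of every point, one pass over $P$ finds the cost of every possible deletion. Thus a deletion takes $O(mn)$ time. So does an exchange round, which needs one such pass for each set $R\cup\{s\}$. If $L<9$, then $k\le5$ and $m<45$, so Step 3 takes $O(n)$ time. The total is $O(m^2n)=O\big([\tfrac k\alpha\ln(2k)]^2n\big)$, as in [5].

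For the current set $R$, let $\pi_i\in R$ be a center nearest to $f_i^*$. Every $x\in P_i^*$ satisfies the projection inequality of [4, 7]:
$$d(x,\pi_i)\le d(x,f_i^*)+d(f_i^*,R)\le d(x,R)+2d(x,f_i^*).\tag{3}$$
Assign each point to one nearest center, and let $N(r)$ be the set assigned to $r$. Give $r$ the *charge*
$$c(r)=2\sum_{x\in N(r)}d(x,f^*(x)).$$
The charges add up to $2\,OPT$.

***Lemma 2:*** If $|R|=j>k$, the next deletion raises the cost by at most $2\,OPT/(j-k)$.

***Proof:*** At least $j-k$ centers are not among $\pi_1,\dots,\pi_k$. One of them, say $r$, has $c(r)\le2\,OPT/(j-k)$. Delete $r$, and send each $x\in N(r)\cap P_i^*$ to $\pi_i$. By (3), this raises the cost by at most $c(r)$. The greedy deletion is no worse. ∎

The next lemma is needed only for Step 3.

***Lemma 3:*** Suppose $\mathcal E$ holds, and let $A=T+4\,OPT$. If an exchange round takes the $k$-set $R$ to $R'$, then
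$$\mathrm{cost}(R')-A\le(1-1/k)\,(\mathrm{cost}(R)-A).$$

***Proof:*** If no other index shares the center $\pi_i$, put $r_i=\pi_i$. Suppose $g$ indices remain. Their centers $\pi_i$ take at most $g/2$ values, so at least $g/2$ centers of $R$ are not among $\pi_1,\dots,\pi_k$. Choose the remaining $r_i$ from these centers, using each at most twice. Then $r_i\ne\pi_j$ whenever $j\ne i$, and $\sum_i c(r_i)\le4\,OPT$.

The set $R'$ costs no more than $(R\setminus\{r_i\})\cup\{s_i\}$. This is true even when $s_i\in R$, because that set is then contained in $R$. In that set, send all of $P_i^*$ to $s_i$, and send each $x\in N(r_i)\cap P_j^*$ with $j\neq i$ to $\pi_j$. By (3),
$$\mathrm{cost}(R')-\mathrm{cost}(R)\le\sum_{x\in P_i^*}\big(d(x,s_i)-d(x,R)\big)+c(r_i).$$
Averaging over $i$ gives $\mathrm{cost}(R')-\mathrm{cost}(R)\le(A-\mathrm{cost}(R))/k$, which is the claim. ∎

***Theorem 4:*** Let every optimal cluster have at least $\alpha n/k$ points, where $0<\alpha\le1$. Conditional on $\mathcal E$, which has probability at least $1-1/(4k)$, the expected cost of $R$ is at most

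- (a) $B\cdot OPT$, if Step 2 is stopped as soon as $|R|\le2k$;
- (b) $(2+2H_{m-k})\,OPT$ for the $k$ centers left by Step 2, where $H_t=1+\frac12+\dots+\frac1t$;
- (c) $\min\{B,6.1\}\cdot OPT$ for the $k$ centers left by Step 3.

***Proof:*** We start from $|S|\le m$ and $\mathrm{cost}(S)\le T$. By Lemma 2, the cost on first reaching $|R|\le2k$ is at most
$$T+2\,OPT\sum_{i=k+1}^{m-k}\frac1i\ \le\ T+2\,OPT\ln\frac{m-k}{k}\ \le\ T+2\,OPT\ln(L-1).$$
On reaching $|R|=k$, it is at most $T+2H_{m-k}\,OPT$. Theorem 1 now gives (a) and (b).

For (c), suppose first that $L<9$. The output costs at most $T$, so its expected ratio is at most $2\le B$.

Now let $L\ge9$, and put $y=m/k\ge9$. After Step 2 we have $\mathrm{cost}(R)-A\le2m\,OPT$. By (1), $2k\le e^{y/2}$. Hence, by Lemma 3, after $m$ rounds
$$\mathrm{cost}(R)-A\le2ky\,e^{-y}\,OPT\le y\,e^{-y/2}\,OPT\le9e^{-9/2}\,OPT\le0.1\,OPT.$$
Theorem 1 gives $E(A\mid\mathcal E)\le6\,OPT$. Finally, $6.1<2+2\ln8\le B$. ∎

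As in [5], one may keep the best of $\lceil\log_2n\rceil$ independent runs. With probability at least $1-1/n$, some run satisfies $\mathcal E$. Conditional on this, applying Theorem 4 to the first such run gives the same bounds for the best run.

## 4. A LOWER BOUND FOR THE ORIGINAL ALGORITHM

We first construct, for each $h\ge2$, a weighted space $X_h$ that is hard for one center. Here a point's distance to the centers is multiplied by its weight in the cost.

Take a complete 32-ary tree whose leaves have level 1 and whose root has level $h$. The space has two kinds of points, each with a *radius* $\lambda$.

- Each *node* of the tree has weight 1, and its radius is its level. It is *linked* to its ancestors and descendants.
- For each leaf $z$ and all integers $1\le a\le t\le h$, there is a *satellite* $(z,t,a)$ of weight $2^{-t}$ and radius $t$. It is linked to the root, and to every node on the path from $z$ to the root whose level is congruent to $a$ modulo $t$.

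Links are symmetric. For $u\ne v$, define
$$d(u,v)=\begin{cases}\max\{\lambda_u,\lambda_v\}&\text{if $u$ and $v$ are linked,}\\ \lambda_u+\lambda_v&\text{otherwise.}\end{cases}$$
This is a metric, since $d(u,w)\le\lambda_u+\lambda_w\le d(u,v)+d(v,w)$ for distinct $u,v,w$.

The satellites make high nodes expensive to delete, and each satellite is reused at many levels. This follows the closing remark of [4] that a better example must spread the points over the remaining centers. We will use
$$\sum_{t\ge1}t2^{-t}=2,\qquad\sum_{t\ge1}t^22^{-t}=6,\qquad\sum_{\ell\ge1}\ell\,32^{1-\ell}<1.1 .$$
In particular, $X_h$ has total weight less than $4\cdot32^{h-1}$.

***Lemma 5:*** Started from all of $X_h$ with $k=1$, reverse greedy ends at the root, however ties are broken. The root costs at least $h\cdot32^{h-1}$, and a leaf costs less than $15\cdot32^{h-1}$.

***Proof:*** Suppose all nodes are still centers. Each satellite $(z,t,a)$ is at distance $t$ from a node of level $a$, and no other point is closer to it. Deleting a satellite therefore affects only that satellite, and costs $t2^{-t}\le1/2$. Deleting a node costs at least 1. So all satellites are deleted first.

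Next suppose that, for some $\rho<h$, the centers are all nodes above level $\rho$ and a nonempty set of nodes of level $\rho$. We show that the next deletion is at level $\rho$.

*Deleting a center $v$ of level $\rho$ costs less than $5\cdot32^{\rho-1}$.* Every point $u$ is within distance $\rho+\lambda_u$ of a node above level $\rho$. Indeed, a node of level at most $\rho$ has an ancestor at level $\rho+1$, and a satellite of radius $t$ is linked to a node with level in $\{\rho+1,\dots,\rho+t\}$.

Hence a point $u\ne v$ not linked to $v$ loses nothing. The distance of a point $u$ linked to $v$ grows by at most $\lambda_u$, and that of $v$ by at most $2\lambda_v$. The ancestors of $v$ are centers and lose nothing. For each of the $32^{\rho-1}$ leaves in the subtree of $v$ and each $t$, exactly one satellite is linked to $v$. The total increase is thus at most
$$32^{\rho-1}\Big(\sum_tt2^{-t}+2\sum_\ell\ell\,32^{1-\ell}\Big)<5\cdot32^{\rho-1}.$$

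*Deleting a center $v$ of level $\ell>\rho$ costs at least $8\cdot32^{\rho-1}$.* Put $t=\ell-\rho+1\le\ell$, and choose $a\equiv\ell\pmod t$. For each leaf $z$ below $v$, the satellite $(z,t,a)$ is at distance $\ell$ from $v$. Its other linked centers have level greater than $\ell$, because $\ell-t<\rho$. Its unlinked centers are at distance at least $t+\rho=\ell+1$. So deleting $v$ increases its distance by at least 1. These satellites have total weight
$$32^{\ell-1}2^{-t}=\tfrac12\,16^{\ell-\rho}\,32^{\rho-1}\ge8\cdot32^{\rho-1}.$$

The levels are therefore deleted from the bottom up, and the root survives. It is at distance $h$ from each of the $32^{h-1}$ leaves. A fixed leaf is within distance $2\lambda_u$ of every point $u$, so it costs less than $2(6+1.1)\,32^{h-1}<15\cdot32^{h-1}$. ∎

***Theorem 6:*** Fix $0<\alpha<1$. For every sufficiently large $k$, there is a metric instance with $k^2\le n\le k^2/\alpha$ whose optimal clusters each have at least $\alpha n/k$ points, and which has the following property. With probability at least $1-1/(4\alpha k)$, Steps 1 and 2 return a solution of cost at least $\frac{\ln k}{70}\,OPT$, however ties are broken.

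***Proof:*** Let $h$ be the largest integer with $64^h\le(1/\alpha-1)k$. Multiply the weights of $X_h$ by $2^h$. They become integers with sum less than $64^h$. Add $k-1$ remote points of weight 1, each at a large integer distance $M$ from all other points. Call all these weighted points *sites*. Their total weight, and hence their number, is at most $k/\alpha$.

Replace each site of weight $w$ by $kw$ coincident copies. This gives $P$, with $k^2\le n\le k^2/\alpha$. Every site has at least $k\ge\alpha n/k$ copies. Take $M>2hn$.

The instance has $k$ *parts*, namely $X_h$ and the remote sites. A set of centers meeting every part costs at most $2hn$, and any other set costs at least $M$. So the optimal clusters are the parts, and the balance condition holds.

By (2), the sample meets every site except with probability at most $(k/\alpha)(2k)^{-2}=1/(4\alpha k)$. Suppose it does. Step 2 first removes duplicate copies, since these are the only deletions of cost zero. It never empties a part, because while $|R|>k$ some part holds two centers. It therefore runs on $X_h$ as in Lemma 5. With $U=k\,2^h32^{h-1}$, the output costs at least $hU$, while $OPT<15U$.

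To make distinct points have positive distance, add $1/n$ to the distance between every two of them. All costs were integers, and each now grows by less than 1. So every greedy deletion or optimal solution for the new metric is also one for the old metric, and the argument above still applies. The ratio is at least $hU/(15U+1)\ge h/16$. Since $16\ln64<70$, this is at least $(\ln k)/70$ for large $k$. ∎

For fixed $\alpha$ we have $B=O(\log\log k)$, so Theorem 6 refutes [5, Theorem 7]. Conditioning does not help, since the bad outcome has probability tending to 1. Repetition does not help either: on this instance, all $\lceil\log_2n\rceil$ runs are bad with probability $1-O((\log k)/k)$. Since $H_{m-k}=O(\log k)$ for fixed $\alpha$, Theorem 4(b) has the right order for every fixed $\alpha<1$.

The construction also applies to the algorithm of [4]. Replace each point of $X_h$ of weight $w$ by $2^hw$ copies, and perturb the distances as above. This gives fewer than $64^h$ points on which reverse greedy, with $k=1$, has ratio at least $h/16$. Together with Lemma 2, its worst-case ratio on instances of at most $n$ points is $\Theta(\log n)$.

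## CONCLUSION

The bound of Wang and Zhang accounts for the deletions down to $2k$ centers, and in that form it follows from a union bound and one charging argument. For fixed $\alpha<1$, the remaining deletions can raise the ratio to order $\log k$. One added step restores the stated bound with $k$ centers and the same running time, for all $0<\alpha\le1$. We do not settle whether the unchanged algorithm satisfies the stated bound when $\alpha=1$, that is, when all optimal clusters have exactly the same size.

## REFERENCES

[1] K. Jain and V. V. Vazirani, "Approximation algorithms for metric facility location and *k*-median problems using the primal-dual schema and Lagrangian relaxation", *Journal of the ACM*, vol. 48, pp. 274-296, 2001.

[2] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit, "Local search heuristics for *k*-median and facility location problems", *SIAM Journal on Computing*, vol. 33, no. 3, pp. 544-562, 2004.

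[3] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, and O. Svensson, "A $(2+\varepsilon)$-approximation algorithm for metric *k*-median", arXiv:2503.10972, 2025.

[4] M. Chrobak, C. Kenyon, and N. Young, "The reverse greedy algorithm for the metric *k*-median problem", *Information Processing Letters*, vol. 97, pp. 68-72, 2006.

[5] S. Wang and S. Zhang, "Metric *k*-median problem and its application in reverse greedy randomized algorithm", *The Open Automation and Control Systems Journal*, 2014.

[6] M. Costa and E. Farokhnejad, "Deterministic *k*-median clustering in near-optimal time", arXiv:2504.15115, 2025.

[7] A. Gupta and K. Tangwongsan, "Simpler analyses of local search algorithms for facility location", arXiv:0809.2554, 2008.

[8] S. Bhattacharya, M. Costa, N. Garg, S. Lattanzi, and N. Parotsidis, "Fully dynamic *k*-clustering with fast update time and small recourse", arXiv:2408.01325, 2024.
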